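# STORAGE BOUNDS FOR EARLY TERMINATION OF KRYLOV SUBSPACE RECYCLING WITH CHANGING MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed $N\times N$ matrix and moderate $s$, the recycling method $\mathcal M$stab keeps $\mathcal O(s)$ vectors and can terminate on a new right-hand side after $\mathcal O(N/s)$ matrix-vector products. We determine what this speed-up costs when the matrix moves along a line $A+\mu M$. Let $r=\min_\lambda\operatorname{rank}(M-\lambda I)$. We consider all adaptive methods with semialgebraic rules that keep $s$ vectors and some scalars, multiply by the current matrix only, and form linear combinations and inner products. For Hermitian matrices all inner products are allowed; for general matrices, only those with the stored vectors. For $s$ above a constant, the least storage that gives termination in $\mathcal O(N/s)$ products on generic inputs is $\Theta(N(s+r))$. The trade-off of $\mathcal M$stab therefore survives precisely when $M$ is a multiple of the identity plus a matrix of rank $\mathcal O(s)$. With $\mathcal O(Ns)$ storage and $s$ below a small multiple of $\sqrt r$, almost every system needs $\Omega(N)$ products. We also show that linear methods need quadratic storage for generic two-parameter families, however many products they use. All results concern exact termination in exact arithmetic.

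**Key words.** sequence of linear systems, Krylov subspace recycling, induced dimension reduction, finite termination, matrix pencils, lower bounds

**AMS subject classifications.** 65F10, 15A22, 68Q17

## 1. Introduction

This paper concerns sequences of linear systems

$$(A+\mu_\iota M)\,x^{(\iota)}=b^{(\iota)},\qquad \iota=1,2,\dots,\tag{1.1}$$

in which $A,M\in\mathbb C^{N\times N}$ are fixed and the pairs $(\mu_\iota,b^{(\iota)})\in\mathbb R\times\mathbb C^N$ arrive one at a time. Such sequences arise from variable time steps, frequency sweeps, and changes in a material coefficient. Krylov subspace recycling (KSSR) retains a few vectors from one solve to the next in order to save matrix-vector products [1, 14, 18, 20].

For $M=0$, Neuenhofen and Greif [17] obtained a saving of an unusual kind. Their method $\mathcal M$stab builds on IDR($s$) [19] and on the recycling techniques of [15, 16]. It keeps $\mathcal O(Ns)$ numbers and, for moderate $s$, terminates after $\mathcal O(N/s)$ products, whereas a generic system without recycling takes $N$. Unlike GCRO-DR [18], it is designed for a fixed matrix, and [17] closes by asking for an extension to changing matrices.

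We determine when such an extension can keep this termination property. The answer depends on one integer,

$$r=r(M):=\min_{\lambda\in\mathbb C}\operatorname{rank}(M-\lambda I).\tag{1.2}$$

Consider a method of the class defined in section 2, which uses products with the current matrix, linear combinations, and inner products. Suppose it retains $D$ real numbers in all, including $s$ vectors, and terminates within $T\le N/8-1$ products on a set of inputs $(A,\mu,b)$ of positive measure. Our main theorem states that

$$D\,(T+1)\ \ge\ c\,N^2\max\{1,\ r/s\}\tag{1.3}$$

with an absolute constant $c>0$. For every $M$ and $s$, there is a method with $T<2N/s$ for which $D(T+1)$ has this order.

Shifts and changes of rank $\mathcal O(s)$ can thus be handled at the cost of a fixed matrix. For a generic $M$, the same speed requires storage of order $N^2$. The Faber–Manteuffel theorem [11] identifies the matrices that admit optimal short recurrences. In a similar way, (1.3) identifies the one-parameter changes that admit the trade-off of $\mathcal M$stab.

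Soodhalter, Szyld, and Xue [21] found an obstruction to solving several shifted systems simultaneously with fixed storage. Their result concerns a particular framework of augmented subspaces. The lower bounds in [5, 6, 8] apply to general matrix-vector algorithms, but treat a single system without stored information. The term $N^2$ in (1.3) comes from a dimension count modeled on Yao's bound for inverting a permutation with stored advice [22]. Improving bounds of that type for unrestricted algorithms is a long-standing difficulty [7]. Our main contribution is the additional factor $r/s$, which exploits the fact that Krylov methods do not use coordinates. The matching method adapts the block Hankel construction of Eberly et al. [10].

Section 2 defines the class of methods and states the main results. Section 3 gives the method that attains the bound, and section 4 proves the bound. Section 5 treats methods with more access to the matrices. Section 6 discusses limitations and open questions.

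## 2. Krylov subspace recycling methods

KSSR methods differ in the vectors they retain. GCRO-DR and RBiCGStab keep approximate invariant subspaces, while $\mathcal M$stab keeps shadow vectors and auxiliary vectors associated with a Sonneveld space. They use these vectors through the same few operations, which we now formalize.

Let $\mathcal X$ be either the space of Hermitian $N\times N$ matrices (the *Hermitian case*) or $\mathbb C^{N\times N}$ (the *general case*). We regard $\mathcal X$ as a real vector space and fix $M\in\mathcal X$.

DEFINITION 1 (recycling method). *Let $1\le s\le N$. A recycling method with $s$ vectors, storage $D$, and $T$ products has two components, both given by semialgebraic maps.*

- *Recycled data. To each $A\in\mathcal X$ it assigns $U\in\mathbb C^{N\times s}$ and $\sigma\in\mathbb R^{D-2Ns}$.*
- *Iterative scheme. For the current matrix $B=A+\mu M$ and a right-hand side $b$, it forms $v_1,\dots,v_{T+1}$, where $v_t$ is a linear combination of the columns of*
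$$V_t=[\,U,\ b,\ Bv_1,\dots,Bv_{t-1}\,].$$
*The coefficients are functions of $\mu$, $\sigma$, and the available inner products. These are $V_t^HV_t$ in the Hermitian case and $U^HV_t$ in the general case.*

*The method terminates at $(A,\mu,b)$ if $Bv_{T+1}=b$.*

Semialgebraic maps include finite compositions of arithmetic operations, square roots, comparisons, and exact eigenvalue decompositions. The method may be designed for the given $M$, and the recycled data may be computed at no cost from all entries of $A$. Earlier parameters, earlier right-hand sides, and random choices can be regarded as fixed parts of the method. Shadow vectors and initial guesses count among the $s$ vectors.

The Hermitian case covers the unpreconditioned forms of $\mathcal M$stab, GCRO-DR, RBiCGStab, and deflated CG. The general case covers recurrences whose coefficients come from shadow vectors, such as IDR recurrences with prescribed relaxation parameters. Working memory during a solve is not restricted.

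THEOREM 1 (lower bound). *There is an absolute constant $c_0\in(0,1)$ with the following property. If a recycling method with $T+1\le N/8$ terminates on a subset of $\mathcal X\times\mathbb R\times\mathbb C^N$ of positive Lebesgue measure, then*

$$D\,(T+1)\ \ge\ \frac{N^2}{64}\,\max\Big\{1,\ \frac{c_0\,r}{s}\Big\}.$$

In the Hermitian case, the subset may consist entirely of positive definite systems.

THEOREM 2 (attainability). *For every $M\in\mathcal X$ and $1\le s\le N$, there is a recycling method with $s$ vectors, $D\le 9N(s+r)$, and $T=2\lceil N/s\rceil-2$ that terminates for almost all $(A,\mu)$ and all $b$.*

COROLLARY 1. *Fix $C\ge2$.*

(a) *For $16C\le s\le N$, the least storage of a recycling method with $s$ vectors that terminates almost everywhere within $CN/s$ products is $\Theta(N(s+r))$. The implied constants depend only on $C$.*

(b) *If $D\le CNs$ and $s^2<c_0r/(8C)$, then a recycling method with $T+1\le N/8$ terminates only on a set of measure zero.*

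*Proof.* In (a) we have $T+1\le N/8$ and $T+1\le(C+1)N/s$. Theorem 1 gives $D\ge N\max\{s,c_0r\}/(64(C+1))$, and Theorem 2 gives the upper bound. In (b), termination on a set of positive measure would give $CN^2s/8\ge c_0N^2r/(64s)$. □

*Example* 2.1. Shifted systems have $r=0$. If $M$ is the projector onto a subdomain containing $n\le N/2$ unknowns, then $r=n$. If $M$ is diagonal with distinct entries, as for a spatially varying reaction coefficient, then $r=N-1$. In this last case, $o(\sqrt N)$ vectors and $\mathcal O(Ns)$ storage reduce the generic termination count by at most a constant factor.

## 3. A recycling method for changing matrices

Let $k=\lceil N/s\rceil$, and let $U$ consist of the first $s$ columns of the identity. Given the moments $H_i=U^HB^iU$, the following algorithm uses $2k-2$ products.

---

**Algorithm 1.** Solution from recycled moments.

1. Obtain $H_1,\dots,H_{2k-1}$ from $\sigma$ and $\mu$.
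2. Compute $y_i=U^HB^ib$ for $0\le i<k$.
3. Find $c_0,\dots,c_{k-1}\in\mathbb C^s$ with $\sum_{j<k}H_{i+j+1}c_j=y_i$ for $0\le i<k$.
4. Evaluate $x=\sum_{j<k}B^jUc_j$ by Horner's rule.

---

*Proof of Theorem 2.* For almost every $B\in\mathcal X$, the matrix $B$ is nonsingular and the block Krylov spaces satisfy

$$\mathcal K_k(B;U)=\mathcal K_k(B^H;U)=\mathbb C^N.\tag{3.1}$$

Indeed, (3.1) fails on an algebraic set, and it holds for the matrix with ones on the $s$th subdiagonal and superdiagonal.

Step 3 says that $b-Bx$ is orthogonal to $\mathcal K_k(B^H;U)$. By (3.1), this system has a solution, and every solution gives $Bx=b$.

It remains to provide the data for step 1. Write $M=\lambda I+LR$ with $L\in\mathbb C^{N\times r}$, and let $p=s+r$. The space $\mathcal K_N(A;[U,L])$ is invariant under $A+\mu M$ for every $\mu$. Build a basis $F$ of this space as follows. For each column $u$ of $[U,L]$ in turn, append $u,Au,A^2u,\dots$ until the next vector is dependent.

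The matrix $A$ maps each basis vector to the next, except at the ends of at most $p$ chains. Store the chain lengths, the coordinates of these exceptional images, the coordinates of $[U,L]$, and the matrices $U^HF$ and $RF$. These data determine the restriction of $A+\mu M$ in the basis $F$, and hence all $H_i$. Together with $U$ they occupy at most $p+6Np+2Ns\le9Np$ real numbers. □

## 4. Proof of the lower bound

We study the normal space to a set of matrices solved with the same recycled data. Section 4.1 shows that such a space contains few matrices of low rank. Invariance under changes of basis forces its elements to commute with $B$ up to rank $2s$. If the storage is small, most of them extend to low-degree polynomials in $\mu$ with the same property. Sections 4.2 and 4.3 show that such polynomials produce many matrices of low rank.

We use the following facts about semialgebraic sets [4].

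- A set of positive measure has interior.
- A set can be partitioned into finitely many smooth semialgebraic manifolds on which given semialgebraic maps are smooth and have constant rank.
- A semialgebraic map from $Y$ onto $Y'$ has a fiber of dimension at least $\dim Y-\dim Y'$, and a nonempty fiber of dimension at most that number.

Dimensions are real in sections 4.1 and 4.4, and complex in sections 4.2 and 4.3. Orthogonality in $\mathcal X$ refers to the nondegenerate form $E\cdot Z=\operatorname{Re}\operatorname{tr}(EZ)$. Throughout, $T+1\le N/8$, and

$$\eta:=\frac{N^2}{32(T+1)}\ge\frac N4.$$

### 4.1. Sets of matrices that are solved quickly

DEFINITION 2 (solvable sets). *A nonempty semialgebraic set $\Sigma\subset\mathcal X$ is solvable if there are functions $\varphi_t$ and a nonempty open set $\mathcal B\subset\mathbb C^N$ such that the recursion $v_t=\varphi_t(b,Bv_1,\dots,Bv_{t-1})$ gives $Bv_{T+1}=b$ for all $B\in\Sigma$ and $b\in\mathcal B$.*

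For complex subspaces $W,W'\subset\mathbb C^N$, put

$$\mathcal X(W,W')=\{E\in\mathcal X:\ EW=0,\ E^HW'=0\}.$$

In the Hermitian case we always take $W'\subset W$.

LEMMA 1 (dimension count). *If $\dim_{\mathbb C}W,\dim_{\mathbb C}W'\le N/4$, then a solvable subset of a translate of $\mathcal X(W,W')$ has codimension at least $\eta$ in that translate.*

*Proof.* We repeatedly enlarge $W$ and shrink the solvable set $\Sigma$, keeping $\dim_{\mathbb C}W\le3N/8$. At every stage, all $B\in\Sigma$ agree on $W$.

Let $v\notin W$, where $\dim_{\mathbb C}W+1\le3N/8$. As $B$ ranges over the translate, $Bv$ ranges over an affine space. Its dimension $d$ is $2(N-\dim_{\mathbb C}W)-1$ in the Hermitian case and $2(N-\dim_{\mathbb C}W')$ in the general case. In both cases $d\ge5N/4$.

Split $\Sigma$ according to whether $Bv\in\mathbb Cb+BW$, and keep a part of full dimension. Within it, keep a fiber of $B\mapsto Bv$ of largest dimension. Then add $v$ to $W$. The ambient dimension falls by $d$ and $\dim\Sigma$ falls by at most $d$, so the codimension does not increase. If we kept the part with $Bv\in\mathbb Cb+BW$, then $\dim\Sigma$ falls by at most $3N/4$. In that case the codimension decreases by at least $N/2$.

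Start a round by choosing $b\in\mathcal B\setminus BW$. Apply this operation to $v_1,v_2,\dots$, skipping vectors already in $W$. Each $v_t$ is constant on the current set, because the earlier products have been fixed. End the round when the part with $Bv_t\in\mathbb Cb+BW$ is kept. Until then, $b$ stays outside $BW$. Since $Bv_{T+1}=b$, the round ends within $T+1$ steps.

We can carry out $\lfloor N/(8(T+1))\rfloor\ge N/(16(T+1))$ rounds. Each lowers the codimension by at least $N/2$, and the final codimension is nonnegative. □

The next proof uses the contact-locus argument of projective duality; see [13, Chapter 1].

LEMMA 2 (normals of low rank). *Let $\Sigma$ be a solvable smooth manifold. At some $B\in\Sigma$, the matrices of rank at most $N/4$ form a subset of codimension at least $\eta$ in the normal space of $\Sigma$.*

*Proof.* Let

$$Y=\{(B,Z):\ B\in\Sigma,\ Z\text{ is normal to }\Sigma\text{ at }B,\ \operatorname{rank}Z\le N/4\}.$$

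It suffices to prove $\dim Y\le\dim\mathcal X-\eta$, because some fiber over $\Sigma$ then has dimension at most $\dim\mathcal X-\dim\Sigma-\eta$.

Choose a smooth piece of $Y$ of full dimension on which both $\operatorname{rank}Z$ and the rank of the projection $(B,Z)\mapsto Z$ are constant. After shrinking the piece, this projection is a submersion with connected fibers onto a manifold $Y'$.

For a tangent vector $(\dot B,\dot Z)$ we have $\dot B\cdot Z=0$. The derivative of $B\cdot Z$ is therefore $B\cdot\dot Z$. It follows that $B\cdot Z=h(Z)$ for a smooth function $h$ on $Y'$, and that

$$B\cdot\dot Z=dh_Z(\dot Z)\quad\text{for all }\dot Z\text{ tangent to }Y'\text{ at }Z.$$

Fix $Z\in Y'$. These equations confine the fiber over $Z$ to an affine space of dimension $\dim\mathcal X-\dim Y'$. The fiber has dimension $\dim Y-\dim Y'$, so its codimension in that space is $\dim\mathcal X-\dim Y$.

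Put $W=\operatorname{range}Z$ and $W'=\operatorname{range}Z^H$. The orthogonal complement of the tangent space at $Z$ to the matrices of rank $\operatorname{rank}Z$ is

$$\{E\in\mathcal X:EZ=ZE=0\}=\mathcal X(W,W').$$

Since $Y'$ consists of matrices of this rank, the affine space is a union of translates of $\mathcal X(W,W')$. One translate meets the fiber in a set of codimension at most $\dim\mathcal X-\dim Y$. This set is contained in $\Sigma$ and hence is solvable. Lemma 1 completes the proof. □

### 4.2. An expansion property of generic pencils

In sections 4.2 and 4.3 we assume $r\ge1$ and subtract a multiple of the identity from $M$ so that $\operatorname{rank}M=r$. This changes neither commutators nor the space of polynomials of a given degree in the current matrix. Write $A(\mu)=A+\mu M$, fix an integer $K\ge1$, and set

$$q=\lceil N/r\rceil,\qquad J=qK.$$

Consider the following space of polynomial columns:

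$$\mathcal V=\operatorname{span}\{\mu^eA(\mu)^ia:\ 0\le e<2K,\ 0\le i<J,\ a\in\mathbb C^N\}.$$

Let $\mathcal V'$ be the corresponding space of rows, with $A(\mu)^i$ acting on the right.

Multiplication by $A(\mu)$ maps the columns of degree less than $2K$ into themselves plus $\mu^{2K}\operatorname{range}M$. Each further power therefore adds at most $r$ dimensions. The same holds for rows, so

$$\dim\mathcal V,\ \dim\mathcal V'\le2KN+r(J-1)\le4KN.\tag{4.1}$$

For a polynomial row $c$ and a polynomial column $w$, define

$$\langle c,w\rangle=\big(cA(\mu)^iw\big)_{i=0}^{N-1}\in\mathbb C[\mu]^N.$$

Powers of $\mu$ and of $A(\mu)$ can be moved from one argument to the other. For a subspace $\mathcal W\subset\mathcal V$, let $\mathcal P(\mathcal W)$ be the span of all $\langle c,w\rangle$ with $c$ a *constant* row and $w\in\mathcal W$.

LEMMA 3 (expansion). *Let $\ell$ be an integer with $J\le\ell\le N/8$. For all $A$ outside a proper algebraic subset of $\mathbb C^{N\times N}$, every subspace $\mathcal W\subset\mathcal V$ of dimension $12K\ell$ satisfies*

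$$\dim\mathcal P(\mathcal W)\ge\frac{\ell}{52J}\dim\mathcal W.\tag{4.2}$$

*Proof.* We prove (4.2) for a weighted shift and then perturb.

*Step 1: the weighted shift.* Put $r'=r$ if $r\le N/4$, and $r'=\lceil N/8\rceil$ otherwise. Let $i_0=N-\ell-J-2r'\ge0$, and for integers $i$ define

$$h(i)=\min\{r',\ \max\{0,\lfloor(i-i_0)/2\rfloor\}\}.$$

Define $A_*(\mu)=A_*+\mu M_*$ by

$$A_*(\mu)e_i=\mu^{h(i+1)-h(i)}e_{i+1}\quad(i<N),\qquad A_*(\mu)e_N=0.$$

Then $M_*^2=0$ and $\operatorname{rank}M_*=r'$.

Label the monomial $\mu^ee_x$ by the lattice point $(x,y)=(x,e-h(x))$. For $x<N$, multiplication by $A_*(\mu)$ moves $(x,y)$ to $(x+1,y)$. Set

$$\mathcal R=\{(x,y):\ 1\le x\le N,\ -h(x)\le y<6K-h(x-J)\}.$$

We claim that, for this pencil, (4.2) holds for every subspace $\mathcal W$ of dimension $12K\ell$ in the span of the monomials labeled by $\mathcal R$.

Order the labels lexicographically, and let $\Lambda$ be the set of largest labels of nonzero elements of $\mathcal W$. Then $|\Lambda|=\dim\mathcal W$. For $j\ge x$, pairing $e_j^T$ with the monomial $(x,y)$ gives $\mu^{y+h(j)}$ in position $j-x$ and zero elsewhere. Label this result by

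$$(x-j,\ y+h(j)).\tag{4.3}$$

Translation preserves the lexicographic order. Hence $\dim\mathcal P(\mathcal W)$ is at least the number of distinct points (4.3) with $(x,y)\in\Lambda$ and $x\le j\le N$.

For $x>N-\ell$ we have $h(x)=h(x-J)=r'$, so at most $6K\ell=|\Lambda|/2$ points of $\Lambda$ lie there. One of the following two cases must occur.

*Case 1: at least $|\Lambda|/4$ points have $x\le i_0$.* These points satisfy $0\le y<6K$. Use $j=i_0+2,i_0+4,\dots,i_0+2r'$, for which the values $h(j)$ are distinct. Each point (4.3) arises at most $6K$ times, so we obtain at least $r'|\Lambda|/(24K)$ points. This suffices, because $\ell/q\le\min\{r,N/8\}\le r'$.

*Case 2: at least $|\Lambda|/4$ points have $i_0<x\le N-\ell$.* Two such points $(x,y)$ and $(x',y)$ with $x<x'$ satisfy $h(x'-J)-h(x)<6K$. We have $x'-J\le i_0+2r'$, and $h$ increases at every second step between $i_0$ and $i_0+2r'$. Therefore $x'-x<J+12K\le13J$, and each value of $y$ occurs at most $13J$ times. Use the $\ell$ indices $j>N-\ell$, for which $h(j)=r'$. The point (4.3) then determines $y$, so it arises at most $13J$ times. We obtain at least $\ell|\Lambda|/(52J)$ points, which proves the claim.

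*Step 2: perturbation.* We show that the conclusion of the lemma holds for all pairs $(A',M')$ near $(A_*,M_*)$ with $\operatorname{rank}M'\le r$.

If $r>N/4$, then $J\le4K$. For every pencil, $\mathcal V$ then consists of columns of degree less than $6K$, and their labels lie in $\mathcal R$.

If $r\le N/4$, the space $\mathcal V$ of the weighted shift is spanned by the monomials with

$$-h(x)\le y<2K-h(x-J+1).$$

These labels lie in $\mathcal R$, and there are $2KN+r(J-1)$ of them. This is the largest dimension allowed by (4.1). Thus $\mathcal V$ varies continuously at $(A_*,M_*)$ among pairs with $\operatorname{rank}M'\le r$.

In either case, suppose that subspaces violating (4.2) exist for a sequence of pairs tending to $(A_*,M_*)$. By compactness of the Grassmannian, a subsequence converges to a subspace covered by Step 1. Rank cannot increase in the limit, so this subspace also violates (4.2), a contradiction.

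*Step 3: the given matrix $M$.* There is a subspace $V$ of dimension $r'$ with $\dim(V+MV)=2r'$. If $r\le N/4$, choose $V$ to meet both $\ker M$ and $\operatorname{range}M$ trivially. Otherwise use the Frobenius normal form of $M$, which has $N-r$ blocks, of sizes $d_i$, say. Every second vector in each chain gives a suitable subspace of dimension $\sum_i\lfloor d_i/2\rfloor\ge r/2>N/8$, and we take $V$ inside it.

Choose a complement of $V$ that contains $MV$. In the resulting block form, $M$ has a zero leading block and an injective block $M_{21}$. For $\tau\ne0$, the matrix $\tau M$ is similar to

$$\begin{bmatrix}0&\tau^2M_{12}\\ M_{21}&\tau M_{22}\end{bmatrix}.$$

As $\tau\to0$, this tends to a square-zero matrix of rank $r'$, which is similar to $M_*$.

The conclusion of the lemma is invariant under simultaneous similarity and under rescaling of $\mu$. By Step 2, it therefore holds for the given $M$ and a nonempty open set of matrices $A$. The set of all such $A$ is constructible by Chevalley's theorem, so it contains a nonempty Zariski open set. □

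### 4.3. Polynomials that nearly commute with the pencil

Let $U=U(A)$ be the recycled vectors, and let $\Pi$ be the orthogonal projector onto $\operatorname{range}(U)^\perp$. Denote by $\mathcal Z(A)$ the space of matrix polynomials $Z(\mu)$ of degree less than $K$ that satisfy

$$\Pi\,[A(\mu),Z(\mu)]\,\Pi=0\quad\text{for all }\mu.$$

Here $[X,Y]=XY-YX$. Fix the absolute constant $m=3\cdot10^5$, and set

$$K=\Big\lfloor\frac{N}{12m^2sq}\Big\rfloor,\qquad \nu=m^2sJ.\tag{4.4}$$

If $K\ge1$, then $N/24<\nu\le N/12$.

LEMMA 4 (nearly commuting polynomials). *Let $K\ge1$. The following holds for all $A$ in a dense open subset of $\mathcal X$. For any $Z_1,\dots,Z_m\in\mathcal Z(A)$ and any $\mu_0$, there are polynomials $f_1,\dots,f_m$ of degree less than $J$, not all zero, such that*

$$\operatorname{rank}\sum_{j=1}^mf_j(A(\mu_0))\,Z_j(\mu_0)<\nu.\tag{4.5}$$

*Proof.* Put $\ell=\nu/12$. This is an integer with $J\le\ell\le N/8$. We work on a dense open set on which Lemma 3 holds, $U$ is smooth, and $\operatorname{rank}U$ and $\dim\mathcal Z(A)$ are locally constant. Near any point of this set, $\operatorname{range}U$ has a smooth orthonormal basis $Q$. Moreover, every element of $\mathcal Z(A)$ extends smoothly to elements of $\mathcal Z(A')$ for $A'$ near $A$.

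*Step 1: differentiating in $A$.* For $Z\in\mathcal Z(A)$, write $X=[A(\mu),Z]$. Since $\Pi X\Pi=0$,

$$X=Q\alpha+\beta Q^H,\qquad\alpha=Q^HX,\quad\beta=\Pi XQ.$$

Both $\alpha$ and $\beta$ have degree at most $K$ in $\mu$. Differentiation in any direction $E\in\mathcal X$ gives

$$[E,Z]+[A(\mu),\dot Z]=\dot Q\alpha+Q\dot\alpha+\dot\beta Q^H+\beta\dot Q^H.\tag{4.6}$$

Define $\mathfrak m(Y)=(\operatorname{tr}A(\mu)^iY)_{i=0}^{N-1}$. This map annihilates commutators with $A(\mu)$, and $\mathfrak m(wc)=\langle c,w\rangle$.

Let $p=\mu^eA(\mu)^i$ with $0\le e<K$ and $0\le i<J$. Multiply (4.6) by $p$ and apply $\mathfrak m$. Writing $Q_a,\beta_a$ for columns and $\alpha_a$ for rows, we find

$$\mathfrak m(p[E,Z])\in\mathcal D_Z:=\sum_a\Big(\langle\alpha_a,\mathcal V\rangle+\langle\mathcal V',Q_a\rangle+\langle Q_a^H,\mathcal V\rangle+\langle\mathcal V',\beta_a\rangle\Big).$$

The space $\mathcal D_Z$ does not depend on $E$ or $p$, and (4.1) gives $\dim\mathcal D_Z\le16sKN$. By complex linearity, the inclusion holds for all $E\in\mathbb C^{N\times N}$.

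Take $E=uc$, with a constant column $u$ and a constant row $c$. Then $\mathfrak m(p[E,Z])=\langle cZp,u\rangle-\langle c,pZu\rangle$. Hence

$$\langle c,pZu\rangle\in\mathcal D_Z+\langle\mathcal V',u\rangle.\tag{4.7}$$

*Step 2: choosing test vectors.* Suppose that (4.5) fails. Put $B=A(\mu_0)$, and denote the sum in (4.5) by $G(f)$, where $f\in\mathbb C^{mJ}$ collects the coefficients. Thus $\operatorname{rank}G(f)\ge\nu$ for all $f\ne0$. We claim that there are $u_1,\dots,u_{ms}$ such that the $\nu$ vectors

$$B^iZ_j(\mu_0)u_l,\qquad 0\le i<J,\quad1\le j\le m,\quad1\le l\le ms,\tag{4.8}$$

are linearly independent. This is a form of Amitsur's lemma on local linear dependence [2], and we include the short argument.

Let $W$ be the span of the vectors obtained so far, so that $\dim W\le\nu-mJ$. Choose $u$ to maximize the rank of the linear map $\Phi_u:f\mapsto G(f)u\bmod W$. Suppose that $\Phi_uf=0$ for some $f\ne0$. Then $\Phi_{u'}f\in\operatorname{range}\Phi_u$ for every $u'$, since otherwise $\Phi_{u+\tau u'}$ would have larger rank for small $\tau\ne0$. It follows that $\operatorname{rank}G(f)\le\dim W+mJ-1<\nu$, a contradiction. So $\Phi_u$ is injective, and $u$ can be taken as the next vector.

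*Step 3: comparing dimensions.* Let $\mathcal W\subset\mathcal V$ be the span of all $pZ_ju_l$. By the independence of (4.8), the columns $A(\mu)^iZ_j(\mu)u_l$ are independent over $\mathbb C(\mu)$. Thus $\dim\mathcal W=\nu K=12K\ell$. Lemma 3 and $\ell>N/288$ give

$$\dim\mathcal P(\mathcal W)\ge\frac{\ell\,m^2sK}{52}>\frac{m^2sKN}{14976}.$$

On the other hand, (4.7) and (4.1) give

$$\dim\mathcal P(\mathcal W)\le m\cdot16sKN+ms\cdot4KN=20\,msKN.$$

These estimates contradict $m>20\cdot14976$. □

### 4.4. Proof of Theorem 1

Define $K$ by (4.4) if $r\ge1$, and put $K=J=0$ if $r=0$. With $c_0=1/(24m^2)$, the inequality $q\le2N/r$ gives

$$K+1\ge\max\{1,c_0r/s\}.\tag{4.9}$$

The set on which the method terminates is semialgebraic and has positive measure. It therefore contains a product $\mathcal O\times\mathcal I\times\mathcal B$ of open balls. Shrink $\mathcal O$ so that the map $A\mapsto(U,\sigma)$ is smooth and has constant rank. Let $\mathcal N(A)$ be the normal space at $A$ to its fiber, so that $\dim\mathcal N(A)\le D$. Put

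$$\mathcal N(A,\mu)=\{Z\in\mathcal N(A):\ \Pi[A+\mu M,Z]\Pi=0\}.$$

After shrinking $\mathcal O\times\mathcal I$ again, we may assume throughout this set that

- $\rho=\dim\mathcal N(A,\mu)$ is constant,
- $A+\mu M$ has distinct eigenvalues, and
- Lemma 4 applies to $A$ if $K\ge1$.

*Step 1: few normals have low rank.* Fix $\mu_0\in\mathcal I$ and a fiber $\mathcal F\subset\mathcal O$, with data $(U,\sigma)$. Let $\mathcal G$ be the group of matrices $g$ with $gU=U$ and $U^Hg=U^H$. We take $g$ unitary in the Hermitian case and invertible in the general case.

Run the iterative scheme with $(gBg^{-1},gb)$ in place of $(B,b)$, keeping $U$, $\sigma$, and $\mu_0$. By induction, the available inner products are unchanged and each $v_t$ becomes $gv_t$. Consequently, the map

$$(A,g)\mapsto g(A+\mu_0M)g^{-1},\qquad A\in\mathcal F,\quad g\in\mathcal G\text{ near }I,\tag{4.10}$$

has a solvable image, for a smaller ball of right-hand sides.

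The Lie algebra of $\mathcal G$ consists of the matrices $\Xi=\Pi\Xi\Pi$, which are skew-Hermitian in the Hermitian case. We have $\operatorname{tr}([\Xi,B]Z)=\operatorname{tr}(\Xi[B,Z])$. Hence the orthogonal complement of the range of the differential of (4.10) at $(A,g)$ is $g\,\mathcal N(A,\mu_0)\,g^{-1}$.

The map thus has constant rank, and its image is locally a smooth manifold with these normal spaces. Conjugation preserves rank, so Lemma 2 gives an $A\in\mathcal F$ with

$$\dim\{Z\in\mathcal N(A,\mu_0):\ \operatorname{rank}Z\le N/4\}\le\rho-\eta.\tag{4.11}$$

Fix this $A$, and write $B=A+\mu_0M$.

*Step 2: most normals have low degree.* The maps $Z\mapsto\Pi[A+\mu M,Z]\Pi$ form a real linear pencil on $\mathcal N(A)$. By Kronecker's canonical form [12, Chapter XII], its kernel over $\mathbb R(\mu)$ has a polynomial basis whose degrees $d_i$ satisfy

$$\sum_i(d_i+1)\le\dim\mathcal N(A)\le D.$$

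Wherever the pencil has maximal rank, the values of these polynomials form a basis of its kernel. This applies at $\mu_0$, because the rank is constant on $\mathcal I$.

At most $D/(K+1)$ basis polynomials have degree $K$ or more. The values of the others at $\mu_0$ span a space $\mathcal N'\subset\mathcal N(A,\mu_0)$ of dimension

$$\rho'\ge\rho-\frac D{K+1}.\tag{4.12}$$

If $K\ge1$, every element of $\mathcal N'$ is the value at $\mu_0$ of an element of $\mathcal Z(A)$.

*Step 3: low degree produces low rank.* We claim that the matrices of rank at most $N/4$ in $\mathcal N'$ form a set of dimension at least $\rho'-2mJ$. If $K=0$, then $\rho'=0$ and there is nothing to prove.

Otherwise, consider all tuples $(Z_1,\dots,Z_m,f)$ with $Z_j\in\mathcal N'$, $0\ne f\in\mathbb C^{mJ}$, and $\operatorname{rank}\sum_jf_j(B)Z_j<\nu$. By Lemma 4, this semialgebraic set projects onto $(\mathcal N')^m$. So for some fixed $f$, the admissible tuples $(Z_1,\dots,Z_m)$ form a set of dimension at least $m\rho'-2mJ$.

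Choose $j$ with $f_j\ne0$, and fix the other $m-1$ matrices so that the remaining fiber has largest dimension. We obtain a nonempty set $\mathcal Y\subset\mathcal N'$ of dimension at least $\rho'-2mJ$ such that

$$\operatorname{rank}f_j(B)(Z-Z')<2\nu\quad\text{for all }Z,Z'\in\mathcal Y.$$

Since $B$ has distinct eigenvalues, the nullity of $f_j(B)$ is less than $J\le\nu$. Therefore $\operatorname{rank}(Z-Z')<3\nu\le N/4$. Translating $\mathcal Y$ by one of its elements proves the claim.

Combining the claim with (4.11) and (4.12) gives

$$\eta\le\frac D{K+1}+2mJ.$$

By (4.4), $2mJ\le N/(6m)\le\eta/2$. Hence $D(T+1)\ge(K+1)N^2/64$, and (4.9) completes the proof. □

## 5. Methods with additional access

Definition 1 permits products with the current matrix only. We now allow separate products with the coefficient matrices of the family, as well as arbitrary linear operations on coordinates.

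Call a method *linear* if it returns $Xb$, where $X$ is built by sums and products from the coefficient matrices and from matrices that depend only on the parameter and the stored data. Algorithm 1 is linear if step 3 uses a pseudoinverse. With separate products it can be nested, which gives savings for one parameter.

PROPOSITION 1. *If products with $A$ and $M$ are available separately, there is a linear method with $\mathcal O(Ns)$ storage that, for almost all $(A,M)\in\mathcal X^2$, solves every nonsingular system* (1.1) *in fewer than $4\lceil N/s\rceil^2$ products.*

*Proof.* Let $k=\lceil N/s\rceil$. Generically, $A$ is nonsingular and both $A$ and $A^{-1}M$ satisfy (3.1). Shifts preserve (3.1). Store the data of section 3 for these two matrices, with $r=0$. A solve with $A$ then costs $2k-2$ products.

For $\mu\ne0$, apply Algorithm 1 to the shifted system

$$(A^{-1}M+\mu^{-1}I)x=\mu^{-1}A^{-1}b.$$

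The total number of products is at most $(2k-2)(2k-1)+(2k-2)<4k^2$. □

For two parameters, no number of products allows a linear method to use subquadratic storage. The next theorem covers every linear method with semialgebraic stored data.

THEOREM 3 (two parameters). *Let $\mathcal O\subset\mathcal X^3$ and $\mathcal I\subset\mathbb R^2$ be nonempty open semialgebraic sets, and let $\sigma:\mathcal O\to\mathbb R^D$ be semialgebraic. Write $A(\mu)=A_0+\mu_1A_1+\mu_2A_2$. Suppose that, for each $\mu\in\mathcal I$ and on each fiber of $\sigma$, the inverse $A(\mu)^{-1}$ exists and its entries agree with polynomials in the entries of $(A_0,A_1,A_2)$. Then $D\ge N(N+3)/2$.*

*Proof.* Shrink $\mathcal O$ so that $\sigma$ is smooth, with constant rank and connected fibers. Let $\overline{\mathcal F}$ be the complex Zariski closure of a fiber $\mathcal F$. For $\mu\in\mathcal I$, the polynomial identity $A(\mu)X=I$ extends to $\overline{\mathcal F}$, so $\det A(\mu)$ has no zero there.

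Consider the set of $\mu\in\mathbb C^2$ for which $\det A(\mu)$ has a zero on $\overline{\mathcal F}$. It is constructible and misses the Zariski dense set $\mathcal I$. It is therefore contained in a fixed curve. For triples in $\mathcal F$, this leaves finitely many possibilities for the polynomial $\mu\mapsto\det A(\mu)$, up to scalar factors. By connectedness there is only one.

Thus the map from a triple to its determinant, taken up to scalars, is constant on the fibers of $\sigma$. Its differential has real rank at most $D$. By Dixon's theorem [9] (see also [3]), a general plane curve of degree $N$ is the determinant of an $N\times N$ matrix of linear forms. The same map therefore has generic complex rank $N(N+3)/2$. Since $\mathcal O$ is Zariski dense and $\mathcal X^3$ spans all triples over $\mathbb C$, its real rank is at least $N(N+3)/2$ somewhere in $\mathcal O$. □

## 6. Concluding remarks

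Within the class of Definition 1, and for $s$ above a constant, termination on generic members of $A+\mu M$ in $\mathcal O(N/s)$ products costs $\Theta(N(s+r))$ storage. This answers the closing question of [17] for exact termination on affine one-parameter families. The trade-off of $\mathcal M$stab extends to shifts combined with changes of rank $\mathcal O(s)$, and to no others.

The lower bounds concern methods that work on an open set of matrices. They do not exclude savings for a particular sparse matrix, which could be stored outright. They also do not bound the number of products needed to reach a fixed tolerance, so they are consistent with the practical success of recycling for slowly changing matrices. The constant $c_0$ obtained here is very small, and the factor $r/s$ should be read asymptotically.

Three questions remain open:

- With storage held at $\mathcal O(Ns)$, Theorem 1 gives $T+1=\Omega(\min\{N,Nr/s^2\})$. We do not know whether this is attained for $\sqrt r\ll s\ll r$.
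- We do not know whether the count in Proposition 1 can be improved when separate products are allowed.
- It would be valuable to have an analogue of (1.3) at a fixed tolerance, with storage measured in bits.
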